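# Logarithmic Regret Beyond a Sharp Delay Threshold in Online Multi-step-ahead LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider LQG control of an unknown, partially observed, non-explosive linear system when each input must be fixed $H$ steps before it is applied. The optimal law then feeds back the $H$-step-ahead Kalman prediction. We prove that the regret against this law changes order at an explicit threshold $H^\star$, equal to $n+1$ for single-input single-output plants of order $n$. For $H<H^\star$, the minimax regret over $N$ steps is at least of order $\sqrt N$ on every open set of plants. For $H\ge H^\star$, a least-squares algorithm has regret $\gamma_H\log N+\mathcal O(1)$ on almost every plant, and the coefficient $\gamma_H$ is locally minimax optimal. For marginally stable single-input plants whose modes are all excited by the noise, $\gamma_H$ has exact order $H^{2\kappa}$, where $\kappa$ is the size of the largest Jordan block on the unit circle. If the unit-circle eigenvalues are simple, then $\gamma_H\sim HJ_H/3$, where $J_H$ is the optimal average cost.

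**Index Terms**—Adaptive LQG control, multi-step prediction, input delay, logarithmic regret.

## I. Introduction

Multi-step predictions are often made in order to act on them. When computation, communication or transport delays an input by $H$ steps, the optimal controller applies a static gain to the $H$-step-ahead Kalman prediction [3]. If the plant is unknown, the predictor and the gain must be learned from data that they themselves generate.

In open loop, learning a predictor is cheap. Tsiamis and Pappas [2] obtained polylogarithmic regret against the one-step Kalman filter. Qian and Zheng [1] treated $H$-step prediction under white-noise inputs, with a bound of order $H^{4\kappa+1}\log^7N$ up to logarithmic factors in $H$. They left open the design of feedback policies with regret guarantees against the LQG controller.

In closed loop, learning is usually much more expensive. The minimax regret of adaptive LQR has order $\sqrt N$ [4]. Under partial observation, [5] gives upper bounds and [6] gives lower bounds of this order. Logarithmic or polylogarithmic regret is known when part of the model is given [7], or when the input penalty is zero or singular [8]–[10]. Lale et al. [11] obtain polylogarithmic regret against persistently exciting policies, and [6] notes that it was not known when the optimal law is such a policy. Recently, Liu [12], [13] classified minimax rates on given model families through identifiability tests. The classification in [13] gives orders of growth rather than coefficients, and does not address delay.

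The mechanism used here is classical, and we do not claim it. Delayed or high-order feedback can restore closed-loop identifiability, and degree conditions for scalar loops appear in [15]–[17]. The link between identifiability and self-tuning for general costs goes back to [14], which, to our recollection, already singles out long delays as a favorable case. Our subject is the resulting regret: where its order changes, what its exact value is, and how it grows with $H$.

We make three contributions. First, we find the delay $H^\star$ at which the optimal multivariable loop starts to identify the whole plant (Theorem 1). Second, we give an algorithm with regret $\gamma_H\log N+\mathcal O(1)$ from this delay on (Theorem 2). The input penalty is positive definite, every plant coefficient is unknown, and no stabilizing controller is supplied. We prove that $\gamma_H$ is optimal, and that order $\sqrt N$ is unavoidable below $H^\star$ (Theorem 3). Third, we determine how $\gamma_H$ grows for marginally stable plants (Theorem 4). Thus the logarithmic regret and polynomial scaling found in [1] have closed-loop counterparts, but only for long enough horizons.

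*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|v\|_W^2=v^*Wv$, and $\|X\|_{L^2}^2=\mathbb E\|X\|^2$. We write $q$ for the backward shift, $v_{s:t}$ for the stacked vector $(v_s,\dots,v_t)$, and $\rho(\cdot)$ for the spectral radius. The constants $M<\infty$ and $\alpha\in(0,1)$ do not depend on time, and $M$ may change between occurrences. The symbol $\tilde{\mathcal O}$ hides powers of the logarithm of time. A *stable filter* is a causal linear filter whose $i$th coefficient has norm at most $M\alpha^i$.

## II. Preliminaries and problem statement

### A. Linear stochastic system in innovation form

Consider
$$x_{k+1}=Ax_k+Bu_k+Le_k,\qquad y_k=Cx_k+e_k,\qquad k\ge1,\tag{1}$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^{n_u}$, $y_k\in\mathbb R^m$, and the $e_k\sim\mathcal N(0,\Sigma)$ are independent with $\Sigma\succ0$. We take $x_1=0$ and set all signals to zero for $k\le0$. This is the steady-state Kalman form of a linear Gaussian system whose process and measurement noises may be correlated.

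We assume that $n=\ell m$ and that the $\ell$-step observability matrix is invertible. This includes all observable single-output systems ($\ell=n$) and all systems with invertible $C$ ($\ell=1$). In observer coordinates,
$$C=[I\ 0\ \cdots\ 0],\quad A=A_0+\mathbf aC,\quad B=\mathbf b,\quad L=\mathbf a+\mathbf c,$$
where $A_0$ is the block upshift and $\mathbf a,\mathbf b,\mathbf c$ have blocks $a_i,b_i,c_i$, $1\le i\le\ell$. Then (1) becomes
$$y_k=\sum_{i=1}^\ell(a_iy_{k-i}+b_iu_{k-i}+c_ie_{k-i})+e_k=:\theta\phi_k+e_k.\tag{2}$$
The matrix $\theta$ collects the coefficients and is also viewed as a vector. Equivalently, $a(q)y=b(q)u+c(q)e$, where $a(q)=I-\sum a_iq^i$, $b(q)=\sum b_iq^i$ and $c(q)=I+\sum c_iq^i$.

Since $A_0^\ell=0$, we have $x_k=X(\theta)\phi_k$ with $X$ linear in $\theta$. By observability,
$$\phi_{k+\ell}\ \text{is an invertible linear function of}\ (x_k,\ u_{k:k+\ell-1},\ e_{k:k+\ell-1}).\tag{3}$$

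**Assumption 1.** $\rho(A)\le1$, $\rho(A-LC)<1$, $(A,B)$ is stabilizable, and $(A,[B\ L])$ is controllable.

Let $\Theta$ be the set of such $\theta$, and let $\Theta_s$ be the open subset on which $\rho(A)<1$. The substitution $a_i\mapsto t^ia_i$ multiplies the eigenvalues of $A$ by $t$, so $\Theta_s$ is dense in $\Theta$. Its complement in $\Theta$ is Lebesgue-null. A property is *generic* if it holds outside a relatively closed null subset of $\Theta$.

### B. Optimal $H$-step-ahead control policy

Fix $H\ge1$ and put $u_1=\dots=u_H=0$. After observing $y_k$, a policy chooses $u_{k+H}$. Thus $u_{k+H}$ is measurable for the $\sigma$-algebra $\mathcal F_k$ generated by $y_{1:k}$ and an independent random seed. The stage cost is $\|y_k\|_Q^2+\|u_k\|_R^2$ with $Q,R\succ0$. The case $H=1$ is the usual strictly causal LQG problem.

The $H$-step-ahead prediction is
$$\bar x_{k+H}=\mathbb E[x_{k+H}\mid\mathcal F_k]=A^{H-1}x_{k+1}+\sum_{i=1}^{H-1}A^{H-1-i}Bu_{k+i}.\tag{4}$$
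It satisfies
$$\bar x_{k+1}=A\bar x_k+Bu_k+A^{H-1}Le_{k+1-H},\qquad x_k=\bar x_k+\sum_{i=1}^{H-1}A^{i-1}Le_{k-i}.\tag{5}$$
Let $P$ be the stabilizing solution of
$$P=C^{\mathsf T}QC+A^{\mathsf T}PA-K^{\mathsf T}\Lambda K,\quad \Lambda=R+B^{\mathsf T}PB,\quad K=-\Lambda^{-1}B^{\mathsf T}PA.\tag{6}$$
The law $u_k=K\bar x_k$ attains the optimal average cost $J_H$. Its signals are marked by a star. They are stable filters of $e$. Driving the same filters with a two-sided i.i.d. extension of $(e_k)_{k\ge1}$ gives stationary versions, marked by $\infty$.

For a candidate parameter $\theta'$, run its Kalman filter on the recorded data. Denote the residuals by $e_k(\theta')$, and denote by $\pi_k(\theta')$ the input $K\bar x_{k+H}$ that (4) and (6) then prescribe. With the data held fixed, define
$$\psi_k=-\partial e_k/\partial\theta,\qquad D_k=\partial\pi_k/\partial\theta.$$
These Jacobians are evaluated at the true parameter unless an argument is shown. Differentiating (2) in a direction $\Delta$ gives
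$$\psi_k\Delta=c(q)^{-1}(\Delta\phi_k).\tag{7}$$

### C. Problem statement

The learner knows $m,n_u,\ell,H,Q,R$, but not $\theta$ or $\Sigma$. Its regret is
$$\mathcal R_N=\mathbb E\sum_{k=1}^N\big(\|y_k\|_Q^2+\|u_k\|_R^2\big)-\mathbb E\sum_{k=1}^N\big(\|y_k^*\|_Q^2+\|u_k^*\|_R^2\big).$$
The benchmark has the same delay as the learner, so $\mathcal R_N$ measures only the cost of not knowing the plant. We ask for which $H$ this cost can be logarithmic, and for its smallest value when it is.

## III. Main results

### A. The delay threshold

Define
$$\Phi_H=\mathbb E\,\phi_k^\infty\phi_k^{\infty\mathsf T},\qquad \mathcal I_H=\mathbb E\,\psi_k^{\infty\mathsf T}\Sigma^{-1}\psi_k^\infty,\qquad \mathcal W_H=\mathbb E\,D_k^{\infty\mathsf T}\Lambda D_k^\infty.$$
Here $\mathcal I_H$ is the Fisher information per step of the optimal loop, and $\mathcal W_H$ converts parameter error into control cost. We write $\mathcal I_H[\Delta]$ and $\mathcal W_H[\Delta]$ for the quadratic forms. The kernels of the three matrices do not depend on $\Sigma$. Since $c(q)$ and its inverse are stable, (7) gives
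$$M^{-1}\operatorname{tr}(\Delta\Phi_H\Delta^{\mathsf T})\le\mathcal I_H[\Delta]\le M\operatorname{tr}(\Delta\Phi_H\Delta^{\mathsf T}),\tag{8}$$
with $M$ independent of $H$. Call the plant *self-exciting* if $\Phi_H\succ0$, and in that case put
$$\gamma_H=\operatorname{tr}(\mathcal W_H\mathcal I_H^{-1}).$$
Traces of this form are familiar from experiment design for control [18].

**Theorem 1.** Let
$$H^\star=\begin{cases}1+\lceil\ell\max\{1,n_u/m\}\rceil,&\ell n_u\le(2\ell-1)m,\\ \infty,&\text{otherwise.}\end{cases}$$

(a) If $H<H^\star$, no plant in $\Theta$ is self-exciting.

(b) If $H\ge H^\star$, a generic plant is self-exciting and has $\gamma_H>0$.

(c) For every $H$, a generic plant satisfies $\mathcal I_H+\mathcal W_H\succ0$.

In particular, $H^\star=\ell+1$ whenever $n_u\le m$. Part (c) says that every parameter change invisible to the optimal loop alters the optimal input.

### B. Online learning and regret guarantee

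Our estimator follows the three stages of Hannan and Rissanen [19]. The first stage is the long autoregression used in [1], [2]. All quantities below are recomputed at each time $k$, and unmarked sums run over $1\le t\le k$.

**Least squares.** Let $z_t=(y_t,u_t)$, $p=\lceil\log^4(k+1)\rceil$ and $Z_t=z_{t-p:t-1}$. Put
$$\tilde G=\Big(\sum y_tZ_t^{\mathsf T}\Big)\Big(I+\sum Z_tZ_t^{\mathsf T}\Big)^{-1},\qquad \hat e_t=y_t-\tilde GZ_t.$$
Let $\hat\phi_t$ be $\phi_t$ with $\hat e$ in place of $e$, and set
$$\hat V_k=I+\sum\hat\phi_t\hat\phi_t^{\mathsf T},\qquad \tilde\theta_k=\sum(y_t-\hat e_t)\hat\phi_t^{\mathsf T}\hat V_k^{-1},\qquad \hat\Sigma=\frac1k\sum\hat e_t\hat e_t^{\mathsf T}.\tag{9}$$

**One Gauss–Newton step.** With $\sum'$ running over $\sqrt k<t\le k$, let
$$\delta_k=\Big({\sum}'\psi_t(\tilde\theta_k)^{\mathsf T}\hat\Sigma^{-1}\psi_t(\tilde\theta_k)\Big)^{-1}{\sum}'\psi_t(\tilde\theta_k)^{\mathsf T}\hat\Sigma^{-1}e_t(\tilde\theta_k).\tag{10}$$
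Set $\hat\theta_k=\tilde\theta_k+\delta_k$ if $\delta_k$ is defined and $\|\delta_k\|\le k^{-1/3}$. Otherwise set $\hat\theta_k=\tilde\theta_k$.

**Safeguards.** We probe only when the data carry too little information, in the spirit of [20]. Very large inputs are rejected by a circuit breaker, as in [21].

> **Algorithm 1: $H$-step-ahead Online Control (HOC)**
>
> For $j=0,1,\dots$, put $T=2^j$. For $k=T,\dots,2T-1$:
>
> 1. Observe $y_k$ and compute $\hat V_k$ and $\hat\theta_k$.
> 2. If $k=T$ and $\lambda_{\min}(\hat V_T)<\sqrt T$, schedule *bursts* in this epoch. Burst $i$ consists of the $n+\ell$ consecutive times starting at $T+i\lceil\sqrt T\rceil$, for $1\le i\le\sqrt T/2$. Times beyond the epoch are ignored.
> 3. If $k$ lies in a burst, set $u_{k+H}=\eta_{k+H}$, where the $\eta_t$ are i.i.d. $\mathcal N(0,I)$.
> 4. Otherwise set $u_{k+H}=\pi_k(\hat\theta_k)$ if this is defined and has norm at most $\exp(j^3)$, and set $u_{k+H}=0$ if not.

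Each step requires only linear least squares and one Riccati equation.

**Theorem 2.** Fix $H$. Under Assumption 1, Algorithm 1 satisfies $\mathcal R_N\le\tilde{\mathcal O}(\sqrt N)$. If the plant is self-exciting, then almost surely there are finitely many bursts, and
$$\mathcal R_N=\gamma_H\log N+\mathcal O(1).$$
Each bound is uniform on compact sets of pairs $(\theta,\Sigma)$ satisfying its hypothesis.

**Theorem 3.** Fix $H$, $\Sigma$ and a nonempty relatively open set $U\subset\Theta$. Let $\mathcal R_N(U)=\inf\sup_{\theta\in U}\mathcal R_N$, where the infimum is over all policies, including those that know $U$, $\Sigma$ and $N$.

(a) For every self-exciting $\theta\in U$, $\ \liminf_N\mathcal R_N(U)/\log N\ge\gamma_H(\theta)$.

(b) If $H<H^\star$, then $\liminf_N\mathcal R_N(U)/\sqrt N>0$.

Consequently, on a small neighborhood $U$ of a generic plant, the minimax regret is $\sqrt N$ up to logarithmic factors for $H<H^\star$. It is $(\sup_U\gamma_H+o(1))\log N$ for $H\ge H^\star$.

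### C. Polynomial scaling

**Theorem 4.** Let $\theta\in\Theta$ have $\rho(A)=1$, and let $\kappa$ be the size of the largest Jordan block of $A$ on the unit circle. Suppose that
$$\liminf_{H\to\infty}\lambda_{\min}(\Phi_H)>0.\tag{11}$$
This condition holds whenever $n_u=1$ and $(A,L)$ is controllable. Then $\gamma_H\asymp H^{2\kappa}$ and $J_H\asymp H^{2\kappa-1}$ as $H\to\infty$. If all unit-circle eigenvalues are simple, then
$$\lim_{H\to\infty}\frac{\gamma_H}{HJ_H}=\frac13.$$

The last limit does not depend on the plant, the noise or the weights. For large $H$, each unit increase in $\log N$ eventually costs as much as $H/3$ steps of optimal operation.

## IV. Technical Proofs

### A. Proof of Theorem 1

All signals in this subsection belong to the stationary optimal loop. Put $h=\min\{H-1,2\ell-1\}$. Then $H\ge H^\star$ if and only if $hm\ge\ell\max\{m,n_u\}$.

*1) Necessity.* Suppose $\Phi_H\succ0$. By (3), the vector $(x_k,u_{k:k+\ell-1})$ has nonsingular covariance. If $H\le\ell$, then (4) and $u_{k+H-1}=K\bar x_{k+H-1}$ give a linear relation among its entries. Hence $H>\ell$.

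By (5), $u_{k:k+\ell-1}$ is a linear function of $\bar x_k$ and $\ell-1$ innovations. Also, $(x_k,u_{k:k+\ell-1})$ is a linear function of $\bar x_k$ and $e_{k+1-H:k-1}$. Counting dimensions gives
$$\ell n_u\le(2\ell-1)m,\qquad n+\ell n_u\le n+(H-1)m.$$
This proves (a).

*2) Reduction to an example.* The set $\mathcal S=\{\theta:\rho(A)<1,\ \rho(A-LC)<1\}$ is open. It is connected, by the scaling $(a_i,c_i)\mapsto(t^ia_i,t^ic_i)$. On $\mathcal S$, the matrices $P$ and $K$ are real analytic by the implicit function theorem. So are $\Phi_H,\mathcal I_H,\mathcal W_H$, since they come from Lyapunov equations of stable systems with analytic coefficients. A nonzero analytic function has a null zero set, and the three matrices are continuous on $\Theta$. It therefore suffices to verify each of $\Phi_H\succ0$, $\mathcal W_H\ne0$ and $\mathcal I_H+\mathcal W_H\succ0$ at some point of $\mathcal S$.

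Let $\theta_0$ be the plant $y_k=\frac12y_{k-\ell}+e_k$. There $B=0$, $K=0$, $A^\ell=I/2$, $P\succ0$, and
$$\bar x_k=\tfrac12A^{H-1}y_{k-H-\ell+1:k-H}.$$
Outputs at distinct times have nonsingular joint covariance. The $y$- and $e$-entries of $\phi_k$ are an invertible linear function of $y_{k-2\ell:k-1}$. Replacing $B$ by $t\dot B$ gives
$$K=-tR^{-1}\dot B^{\mathsf T}PA+\mathcal O(t^2).\tag{12}$$

At $\theta_0$ we have $u=0$, so $\ker\mathcal I_H$ consists exactly of the perturbations $\dot B$ of $B$. In such a direction, $D_k\Delta=-R^{-1}\dot B^{\mathsf T}PA\bar x_{k+H}$, which is nonzero if $\dot B\ne0$. This proves (c), and shows that $\mathcal W_H\neq0$ generically.

*3) Sufficiency.* Let $H\ge H^\star$. By (12), as $t\to0$,
$$u_k/t\to\sum_{i=0}^{\ell-1}K_i\,y_{k-H-\ell+1+i}\quad\text{in }L^2.$$
Since $P$ and $A$ are invertible, any matrices $K_0,\dots,K_{\ell-1}$ can be obtained by choosing $\dot B$. Put $K_i=0$ for other $i$. Modulo $y_{k-2\ell:k-1}$, the limit of $u_{k-\ell+i}/t$ is $\sum_{j=0}^{h-1}K_{j-i}\,y_{k-H-2\ell+1+j}$. Hence $\Phi_H\succ0$ for small $t\ne0$, provided that
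$$\mathcal T=[K_{j-i}]_{0\le i<\ell,\ 0\le j<h}$$
has full row rank. If $n_u\le m$, take $K_0=[I\ 0]$ and all other $K_i=0$, and use $h\ge\ell$.

If $n_u>m$, number rows and columns from zero and set $[K_i]_{rs}=\tau^{(i+s/m-r/n_u)^2}$ with $\tau>0$. The scalar entry $(\varrho,\chi)$ of $\mathcal T$ is then either zero or $\tau^{(\chi/m-\varrho/n_u)^2}$. The diagonal entries are nonzero, because for $\varrho<\ell n_u$,
$$0\le\varrho/m-\varrho/n_u\le\ell(n_u/m-1)\le\ell-1.$$
Consider the leading $\ell n_u\times\ell n_u$ submatrix. By the rearrangement inequality, the identity permutation gives the unique smallest power of $\tau$ in its determinant. The determinant is therefore nonzero for small $\tau$. This proves (b). ∎

### B. Proof of Theorem 2

*1) Decomposition of regret.* For an arbitrary policy, put
$$\nu_k=u_k-K\bar x_k,\qquad \mathcal L_N=\sum_{k\le N}\mathbb E\|\nu_k\|_\Lambda^2.$$
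By (5), $\bar x_{k+1}-\bar x_{k+1}^*=(A+BK)(\bar x_k-\bar x_k^*)+B\nu_k$. Since $A-LC$ is also stable, we obtain two facts.

**(F1)** Each of $\bar x_k,z_k,\phi_k,\psi_k$ equals its starred version plus a stable filter of $\nu$ up to time $k$. The same holds for $D_k$, with $\nu$ up to time $k+H-1$.

**(F2)** Let $\omega_k=\sum_{i\ge0}\alpha^i(\|\nu_{k-i}\|+\|e_{k-i}\|)$, with $\alpha$ close enough to one. Uniformly for $\theta'$ near $\theta$, the derivatives of orders $0$ to $3$ of $e_k(\theta')$ are bounded by $M\omega_k$. Those of $\pi_k(\theta')$ are bounded by $M\omega_{k+H-1}$.

**Lemma 1.** For every policy of finite expected cost,
$$\mathcal R_N=\mathcal L_N-\mathbb E\|\bar x_{N+1}\|_P^2+\mathbb E\|\bar x^*_{N+1}\|_P^2,\qquad \mathcal R_N\ge(1-M\alpha^{N/2})\mathcal L_{\lfloor N/2\rfloor}-M.$$

*2) Term-wise analysis.* An event indexed by $k$ holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $M\exp(-\log^4k/M)$. The next three lemmas concern Algorithm 1.

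**Lemma 2.** W.o.p., $\sum_{t\le k}\|\hat e_t-e_t\|^2=\tilde{\mathcal O}(1)$, $\ \|(\tilde\theta_k-\theta)\hat V_k^{1/2}\|=\tilde{\mathcal O}(1)$, and $\lambda_{\min}(\hat V_k)\ge\sqrt k/M$. In particular, $\|\hat\theta_k-\theta\|=\tilde{\mathcal O}(k^{-1/4})$.

**Lemma 3.** W.o.p., $\omega_{k+H}=\tilde{\mathcal O}(1)$, and if $k$ is not in a burst, then $u_{k+H}=\pi_k(\hat\theta_k)$ and $\|\nu_{k+H}\|=\tilde{\mathcal O}(k^{-1/4})$. Moreover,
$$\mathbb E\|\nu_{k+H}\|^2\le\tilde{\mathcal O}(k^{-1/2})+\tilde{\mathcal O}(1)\,\mathbb P(k\text{ is in a burst}).$$

**Lemma 4.** If the plant is self-exciting, then $\lambda_{\min}(\hat V_k)\ge k/M$ w.o.p., and
$$\mathbb E\|\nu_{k+H}\|_\Lambda^2=\gamma_H/k+\tilde{\mathcal O}(k^{-5/4}).$$

The proofs are in the Appendix. Their constants depend only on norms, decay rates and smallest eigenvalues that are uniformly controlled on compact sets.

**Proof of Theorem 2.** At most $\mathcal O(\sqrt N)$ times up to $N$ lie in bursts. Lemmas 1 and 3 therefore give $\mathcal R_N\le\tilde{\mathcal O}(\sqrt N)$. For a self-exciting plant, Lemma 4 gives $\mathcal L_N=\gamma_H\log N+\mathcal O(1)$. The terminal terms in Lemma 1 are then bounded, by (F1). Finally, Lemma 4 and the Borel–Cantelli lemma show that only finitely many epochs contain bursts. ∎

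### C. Proof of Theorem 3

We use the integration by parts behind the van Trees inequality [22], with a test function that depends on recent innovations. The idea of bounding the excess information by the regret is taken from [6].

*1) An information identity.* Draw $\theta$ from a density $\mu=\chi^2$, where $\chi$ is smooth and supported in a closed ball inside $U\cap\Theta_s$. Then $\nabla\log\mu$ is square integrable. Expectations now include $\theta$. Put
$$s=\lfloor N/2\rfloor,\qquad \bar{\mathcal L}=1+\int\mathcal L_s\,\mu\,d\theta.$$
By Lemma 1 it suffices to bound $\bar{\mathcal L}$ from below, and we may assume it is finite. By (F1),
$$\sum_{k\le s-H}\big(\|\psi_k-\psi_k^\infty\|_{L^2}^2+\|D_k-D_k^\infty\|_{L^2}^2\big)\le M\bar{\mathcal L}.\tag{13}$$

Given the seed, the density $f_\theta$ of $y_{1:k}$ is the product of the $\mathcal N(0,\Sigma)$ densities evaluated at $e_t(\theta)$. The joint score is
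$$S_k=\nabla_\theta\log(\mu f_\theta)=\nabla\log\mu+\sum_{t\le k}\psi_t^{\mathsf T}\Sigma^{-1}e_t.$$
Fix an integer $r$ and a bounded smooth function $\Gamma$ with bounded first derivatives, whose values are matrices of the size of $D_k$. For $r\le k\le s-H$, define
$$\Gamma_k=\Gamma\big(\theta,e_{k-r+1:k}(\theta)\big),\qquad \xi_k=\Gamma_kS_k+\operatorname{div}_\theta\Gamma_k.$$
The divergence is taken row by row with the data fixed, so $\mu f_\theta\,\xi_k=\operatorname{div}_\theta(\mu f_\theta\Gamma_k)$. Also, $\nu_{k+H}=u_{k+H}-\pi_k(\theta)$, where $u_{k+H}$ depends only on the data and the seed. Integration by parts in $\theta$ gives
$$\mathbb E\,\nu_{k+H}^{\mathsf T}\xi_k=\mathbb E\operatorname{tr}(\Gamma_k^{\mathsf T}D_k).\tag{14}$$
Fubini's theorem applies because all factors are square integrable. Indeed, (13) gives $\|\psi_t\|_{L^2}^2\le M\bar{\mathcal L}$, and hence also
$$\|\xi_k-\Gamma_kS_{k-r}\|_{L^2}^2\le M\bar{\mathcal L}.\tag{15}$$

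*2) Part (a).* Choose the ball to consist of self-exciting plants close to the given one. We may assume $\bar{\mathcal L}\le M\log N$, since otherwise there is nothing to prove.

Let $\log^2N\le k\le s-H$. The increments of $S_k$ are martingale differences. By (13), the $\mu$-average distance from $\mathbb E[S_{k-r}S_{k-r}^{\mathsf T}\mid\theta]$ to $k\mathcal I_H$ is therefore $\mathcal O(\bar{\mathcal L}+\sqrt{k\bar{\mathcal L}})=o(k)$. Given $\theta$, the matrix $\Gamma_k$ is independent of $S_{k-r}$. With (15), we obtain, uniformly in $k$,
$$\mathbb E\|\xi_k\|_{\Lambda^{-1}}^2=k\big(\mathbb E\operatorname{tr}(\Gamma_k^{\mathsf T}\Lambda^{-1}\Gamma_k\mathcal I_H)+o(1)\big).$$
Now sum the expectations of the inequality
$$\|\nu_{k+H}\|_\Lambda^2\ge\frac2k\nu_{k+H}^{\mathsf T}\xi_k-\frac1{k^2}\|\xi_k\|_{\Lambda^{-1}}^2$$
over these $k$, and use (14). By (13) and Cauchy–Schwarz, replacing $D_k$ by $D_k^\infty$ costs $\mathcal O(\bar{\mathcal L}^{1/2})=o(\log N)$ in total. Thus
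$$\frac{\bar{\mathcal L}}{\log N}\ge2\,\mathbb E\operatorname{tr}(\Gamma_k^{\mathsf T}D_k^\infty)-\mathbb E\operatorname{tr}(\Gamma_k^{\mathsf T}\Lambda^{-1}\Gamma_k\mathcal I_H)-o(1).$$
The two expectations depend neither on $k$ nor on the policy.

Smooth compactly supported functions of $\theta$ and finitely many innovations are dense in $L^2$. After taking $N\to\infty$, we may therefore let $\Gamma_k$ tend to $\Lambda D_k^\infty\mathcal I_H^{-1}$. The lower bound tends to $\int\gamma_H\mu\,d\theta$. Since $\gamma_H$ is continuous and the ball can be placed arbitrarily close to the given plant, (a) follows.

*3) Part (b).* By Theorem 1(c), we can choose the ball so that $\mathcal I_H+\mathcal W_H\succ0$ on it. By centering it at a point of maximal rank, we can also make the rank of $\mathcal I_H$ constant. By Theorem 1(a), this rank is not full. On a small enough ball there is thus a smooth nonvanishing field $\Delta(\theta)\in\ker\mathcal I_H(\theta)$. It satisfies $\psi_k^\infty\Delta=0$ and $\mathcal W_H[\Delta]>0$.

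Take $\Gamma_k=g_k\Delta^{\mathsf T}$, where the test function $g_k$ approximates $D_k^\infty\Delta$ well enough that $\beta=\mathbb E\,g_k^{\mathsf T}D_k^\infty\Delta>0$. Since $\psi_t\Delta=(\psi_t-\psi_t^\infty)\Delta$, (13) gives $\mathbb E(\Delta^{\mathsf T}S_k)^2\le M\bar{\mathcal L}$. By (15), $\|\xi_k\|_{L^2}^2\le M\bar{\mathcal L}$. Summing (14) over $r\le k\le s-H$ and applying Cauchy–Schwarz gives
$$\beta(s-H-r)-M\sqrt{N\bar{\mathcal L}}\le M\sqrt N\,\bar{\mathcal L}.$$
Since $\bar{\mathcal L}\ge1$, we conclude that $\bar{\mathcal L}\ge\sqrt N/M$ for large $N$. ∎

### D. Proof of Theorem 4

All signals here belong to the stationary optimal loop, and $H>\ell$. Constants do not depend on $H$, and random error terms are measured in $L^2$. The sufficient condition for (11) is proved in Appendix E.

The Jordan form gives
$$A^j=\sum_\lambda\lambda^jj^{\kappa-1}E_\lambda+\mathcal O(j^{\kappa-2}),\qquad j\ge1.\tag{16}$$
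The sum is over the unit-circle eigenvalues with a block of size $\kappa$, and $AE_\lambda=E_\lambda A=\lambda E_\lambda\ne0$. For $\kappa=1$ the remainder decays exponentially.

Stability of $A-LC$ implies $E_\lambda L\ne0$. For each eigenvector $v$ with a unit-circle eigenvalue, (6) and observability give
$$\|Kv\|_\Lambda=\|Cv\|_Q>0.\tag{17}$$
Hence $KE_\lambda L$ and $CE_\lambda L$ are nonzero. By (5), $\bar x_k$ and $u_k$ are $\mathcal O(H^{\kappa-1})$. Cross terms between distinct eigenvalues are of lower order by summation by parts, so
$$J_H\sim\frac{H^{2\kappa-1}}{2\kappa-1}\sum_\lambda\|Q^{1/2}CE_\lambda L\Sigma^{1/2}\|^2.\tag{18}$$

*1) Sensitivity of the predictor.* Fix a direction $\Delta$ and put $d_t=\psi_t\Delta$. Continue the data after time $k$ by running (2) with the committed inputs and zero innovations. Call the resulting regressors $\phi_{t|k}$. For every parameter value, $\pi_k=KX\phi_{k+H|k}$. At the true value, $\phi_{t|k}=\mathbb E[\phi_t\mid\mathcal F_k]$ for $t\le k+H$.

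Differentiate the continued sequences in the direction $\Delta$. This gives
$$a(q)\dot y_t=\Delta\phi_{t|k}+c(q)\dot e_t=c(q)f_t.$$
By (7), $f_t=0$ for $t\le k$, and $f_t=\mathbb E[d_t\mid\mathcal F_k]$ for $t>k$. Thus $\dot y$ is the output of (1) with zero input and innovation $f$. The state of this trajectory at time $k+H$ is $\sum_{i=1}^{H-1}A^{H-1-i}Lf_{k+i}$. It differs from $X\dot\phi_{k+H|k}$ by a fixed linear function of $f_{k+H-\ell:k+H-1}$.

The remaining term in $D_k\Delta$ is the derivative of $KX$ applied to $\phi_{k+H|k}$. By (5), $\phi_{k+H|k}=\mathcal O(H^{\kappa-1})$. Therefore
$$D_k\Delta=\sum_{i=1}^{H-1}KA^{H-1-i}L\,\mathbb E[d_{k+i}\mid\mathcal F_k]+\mathcal O\big(H^{\kappa-1}\|\Delta\|+\|d_k\|_{L^2}\big).\tag{19}$$
By (8) and (11), $\|\Delta\|\le M\|d_k\|_{L^2}$ for large $H$. Hence $\mathcal W_H\preceq MH^{2\kappa}\mathcal I_H$, and $\gamma_H\le MH^{2\kappa}$.

*2) Leading terms.* Let $\zeta_t^\lambda=\sum_{j=1}^H\lambda^jj^{\kappa-1}e_{t-j}$. Up to errors $\mathcal O(H^{\kappa-1})$, we have $y_t=\sum_\lambda\lambda^{-1}CE_\lambda L\zeta_t^\lambda$ and $\zeta_{t-1}^\lambda=\lambda^{-1}\zeta_t^\lambda$. Let $\Delta_a(q)=\sum_i\dot a_iq^i$, where the $\dot a_i$ are the $a$-blocks of $\Delta$. Then (7) gives
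$$d_t=\sum_\lambda g_\lambda\zeta_t^\lambda+\varepsilon_t,\qquad g_\lambda=\lambda^{-1}c(\lambda^{-1})^{-1}\Delta_a(\lambda^{-1})CE_\lambda L,\tag{20}$$
with $\varepsilon_t=\mathcal O(H^{\kappa-1}\|\Delta\|)$. In particular, $\mathcal I_H[\Delta]\le MH^{2\kappa-1}\|\Delta\|^2$.

Let $Y(g)$ be the contribution of $\sum_\lambda g_\lambda\zeta^\lambda$ to the sum in (19). It involves $e_{k-s}$ only for $0\le s<H$, with coefficient
$$\sum_{i=1}^{\min\{H-1,H-s\}}KA^{H-1-i}L\sum_\lambda g_\lambda\lambda^{i+s}(i+s)^{\kappa-1}.$$
By (16), uniformly in $s$, this coefficient equals
$$H^{2\kappa-1}\Big(\varphi(s/H)\sum_\lambda\lambda^{H-1+s}KE_\lambda Lg_\lambda+o(\|g\|)\Big),\qquad \varphi(\sigma)=\int_0^{1-\sigma}\big((1-\tau)(\tau+\sigma)\big)^{\kappa-1}d\tau.$$
Summing the squares gives
$$\mathbb E\|Y(g)\|_\Lambda^2=H^{4\kappa-1}\Big(w(g)\int_0^1\varphi^2+o(\|g\|^2)\Big),\quad w(g)=\sum_\lambda\|\Lambda^{1/2}KE_\lambda Lg_\lambda\Sigma^{1/2}\|^2.\tag{21}$$
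Since $KE_\lambda L$ and $CE_\lambda L$ are nonzero, some fixed real perturbation of $a_1$ has $w(g)>0$. For this direction, (19) and (20) give $D_k\Delta=Y(g)+\mathcal O(H^{2\kappa-1})$. Thus
$$\gamma_H\ge\mathcal W_H[\Delta]/\mathcal I_H[\Delta]\ge H^{2\kappa}/M.$$

*3) Simple eigenvalues.* Now $\kappa=1$ and $\int_0^1\varphi^2=1/3$. Each error used in deriving (20) is a moving average whose coefficient norms have bounded sum. For $\varepsilon_t$ this sum is therefore $\mathcal O(\|\Delta\|)$. Young's convolution inequality and (19) give
$$D_k\Delta=Y(g)+\mathcal O(\sqrt H\|\Delta\|).$$
Since the coefficients of $\zeta^\lambda$ are bounded, (20) also gives
$$\mathcal I_H[\Delta]=H\iota(g)+\mathcal O(\|\Delta\|^2),\qquad \iota(g)=\sum_\lambda\|\Sigma^{-1/2}g_\lambda\Sigma^{1/2}\|^2.$$

Split the parameter space into the kernel of $\Delta\mapsto g$ and a fixed complement. Since $\mathcal I_H\succeq I/M$, the Schur complement formula shows that the block of $\mathcal I_H^{-1}$ on the complement is $(H\iota+\mathcal O(1))^{-1}$. Next, $\sqrt{\gamma_H}=\|\Lambda^{1/2}D_k\mathcal I_H^{-1/2}\|_{L^2}$, and replacing $D_k\Delta$ by $Y(g)$ changes this norm by $\mathcal O(\sqrt H)$. With (21),
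$$\gamma_H/H^2\to\tfrac13\operatorname{tr}(w\iota^{-1}),$$
where the trace is taken on the range of $\Delta\mapsto g$.

We may compute this trace over complex $\Delta$, because the eigenvalues come in conjugate pairs. Write $E_\lambda L=v_\lambda l_\lambda$, with $v_\lambda$ an eigenvector and $l_\lambda$ a row vector, and put $\sigma_\lambda^2=l_\lambda\Sigma l_\lambda^*$. By observability, the stacked vectors $(\lambda^{-i}Cv_\lambda)_{i=1}^\ell$ are linearly independent. So $g_\lambda=h_\lambda l_\lambda$, where the $h_\lambda\in\mathbb C^m$ can be chosen freely and independently. In these coordinates,
$$\iota=\sum_\lambda\sigma_\lambda^2\|h_\lambda\|_{\Sigma^{-1}}^2,\qquad w=\sum_\lambda\sigma_\lambda^2\|Kv_\lambda\|_\Lambda^2\,|l_\lambda h_\lambda|^2.$$
Thus $\operatorname{tr}(w\iota^{-1})=\sum_\lambda\sigma_\lambda^2\|Kv_\lambda\|_\Lambda^2$. By (17) and (18), this equals $\lim J_H/H$. ∎

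## V. A worked example

Take $y_k=y_{k-1}+u_{k-1}+e_k$ with $\Sigma=Q=1$ and $R=2$. The coefficients $(a_1,b_1,c_1)=(1,1,0)$ are unknown to the learner. Here $H^\star=2$, $\Lambda=4$, $K=-1/2$ and $J_H=H+2$. Differentiating (6) gives $\partial K/\partial a_1=-5/6$ and $\partial K/\partial b_1=1/6$.

In the optimal loop,
$$y_k+2u_k-e_k=e_{k-1}+\dots+e_{k-H+1}.$$
For $H=1$ the right side vanishes, so the direction $(1,2,-1)$ is invisible. For $H\ge2$, it is revealed by the innovations to which the input has not yet responded.

The directions $(0,0,1)$, $(0,1,0)$ and $(1,2,-1)$ are $\mathcal I_H$-orthogonal, with information $1$, $1/3$ and $H-1$. The corresponding coefficients of $e_{k-s}$ in $D_k\Delta/K$ are
$$\mathbf 1_{s=0},\qquad \tfrac23\,2^{-s}-2^{-(s-H)_+},\qquad (H-s)_++2^{-s}-\mathbf 1_{s=0}.$$
Since $\Lambda K^2=1$, we obtain, for $H\ge2$,
$$\gamma_H=3H-\frac{11}9+\frac{2^{3-H}}3+\frac1{H-1}\Big(\frac{H(H+1)(2H+1)}6+2H-\frac{11}3+2^{2-H}\Big).$$
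The table evaluates this formula.

| $H$ | 2 | 4 | 10 | 100 |
|---|---|---|---|---|
| $\gamma_H$ | 11.8 | 22.5 | 73.4 | 3718 |
| $\gamma_H/(HJ_H)$ | 1.47 | 0.94 | 0.61 | 0.36 |

## VI. Conclusion

At an explicit delay, the regret of adaptive LQG control drops from order $\sqrt N$ to $\gamma_H\log N$. A least-squares algorithm attains the optimal coefficient $\gamma_H$. For marginally stable plants satisfying (11), this coefficient has order $H^{2\kappa}$.

The results assume a known order $n=\ell m$ and $\rho(A)\le1$. Below the threshold, our bounds match only up to logarithmic factors. We have not tracked how the $\mathcal O(1)$ remainder depends on $H$. That dependence and the extension to explosive plants remain open.

## Appendix: Additional details

We use two concentration inequalities.

*Self-normalized bound* [23, Theorem 1]. Let $\epsilon_t$ be conditionally $\mathcal N(0,\sigma^2)$ given the past, let $X_t$ be predictable vectors, and put $V=I+\sum_{t\le k}X_tX_t^{\mathsf T}$. With probability at least $1-\delta$,
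$$\Big\|\sum_{t\le k}\epsilon_tX_t\Big\|_{V^{-1}}^2\le\sigma^2\big(\log\det V+2\log(1/\delta)\big).\tag{22}$$
We always take $\delta=\exp(-\log^4k)$.

*Hanson–Wright inequality* [24]. For a standard Gaussian vector $g$ and a matrix $\Omega$,
$$\mathbb P\big(|g^{\mathsf T}\Omega g-\operatorname{tr}\Omega|>t\big)\le2\exp\Big(-\frac1M\min\Big\{\frac{t^2}{\|\Omega\|^2},\frac t{\|\Omega\|_{\rm op}}\Big\}\Big).$$
A sum of at most $k$ products of two stable filters of $e$, taken at consecutive times, is such a form with $\|\Omega\|_{\rm op}\le M$ and $\|\Omega\|^2\le Mk$. It is therefore within $\tilde{\mathcal O}(\sqrt k)$ of its mean w.o.p.

In Sections B–D we may assume that $k$ is large. W.o.p., $\|e_t\|,\|\eta_t\|\le\log^2k$ for all $t\le k+H$. Events that hold w.o.p. at each $t\in[k^{1/4},k]$ hold simultaneously w.o.p. at $k$.

Since $\|A^i\|\le M(1+i)^{n-1}$, the circuit breaker bounds all plant signals up to time $k+H$ by
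$$\exp(M\log^3k)\Big(1+\max_{t\le k+H}(\|e_t\|+\|\eta_t\|)\Big).\tag{23}$$
By Cauchy–Schwarz, the failure of a w.o.p. event contributes less than any power of $1/k$ to their second moments.

### A. Proof of Lemma 1

By (5), $\mathbb E\|y_k\|_Q^2$ equals $\mathbb E\|C\bar x_k\|_Q^2$ plus a term independent of the policy. The disturbance in the recursion for $\bar x_{k+1}$ is independent of $\mathcal F_{k-H}$. We thus have a fully observed LQ problem with state $\bar x_k$. Completing the square with (6) gives the identity.

Let $P_j$ be the Riccati iterates started at zero. They increase to $P$, uniformly on compact sets by Dini's theorem. The derivative of the Riccati map at $P$ has spectral radius $\rho(A+BK)^2<1$. Hence $\|P-P_j\|\le M\alpha^j$.

Put $s=\lfloor N/2\rfloor$. Use the identity for the first $s$ steps, and bound the remaining cost below by the finite-horizon optimum. This gives
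$$\mathcal R_N\ge\mathcal L_s-\|P-P_{N-s}\|\,\mathbb E\|\bar x_{s+1}\|^2-M\sum_{j\ge0}\|P-P_j\|.$$
Finally, (F1) gives $\mathbb E\|\bar x_{s+1}\|^2\le M(1+\mathcal L_s)$. ∎

### B. Proof of Lemma 2

*Residuals.* Unrolling the Kalman filter gives $y_t=GZ_t+\beta_t+e_t$, with $\|G\|\le M$ and $\beta_t=C(A-LC)^px_{t-p}$. By (23), w.o.p. $\|\beta_t\|\le1/k$ for all $t\le k$. With $V=I+\sum Z_tZ_t^{\mathsf T}$,
$$(\tilde G-G)V^{1/2}=\Big(\sum e_tZ_t^{\mathsf T}+\sum\beta_tZ_t^{\mathsf T}-G\Big)V^{-1/2}.$$
Since $\log\det V\le Mp\log^3k$, (22) bounds the first term by $\tilde{\mathcal O}(1)$. The other two terms are $\mathcal O(1)$. Because $\hat e_t-e_t=\beta_t-(\tilde G-G)Z_t$, the first claim follows.

*Parameters.* By (2), $y_t-\hat e_t=\theta\hat\phi_t+\varepsilon_t$, where $\sum\|\varepsilon_t\|^2\le M\sum\|\hat e_t-e_t\|^2$. Hence
$$\|(\tilde\theta_k-\theta)\hat V_k^{1/2}\|\le\Big(\sum\|\varepsilon_t\|^2\Big)^{1/2}+\|\theta\|=\tilde{\mathcal O}(1).$$

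*Excitation.* The matrix $V_k=I+\sum\phi_t\phi_t^{\mathsf T}$ is nondecreasing in $k$. By the first claim and Weyl's inequality for singular values, w.o.p.
$$|\lambda_{\min}(\hat V_k)^{1/2}-\lambda_{\min}(V_k)^{1/2}|=\tilde{\mathcal O}(1).\tag{24}$$
Let $T$ be the start of the previous epoch, so that $2T\le k<4T$. If that epoch has no bursts, then $\lambda_{\min}(\hat V_T)\ge\sqrt T$, and (24) at times $T$ and $k$ gives the claim.

Otherwise, use the filtration $\mathcal G_t=\sigma(e_i,\eta_i:i\le t)$, to which $z_t$ is adapted. Consider a burst whose inputs are $u_s,\dots,u_{s+n+\ell-1}$. Given $\mathcal G_{s-1}$, the vector $\phi_{s+n+\ell}$ is Gaussian. Its covariance is at least $I/M$, by (3) and controllability of $(A,[B\ L])$. For a fixed unit vector $v$, we thus have $|v^{\mathsf T}\phi_{s+n+\ell}|\ge1/M$ with conditional probability at least $1/2$.

By Azuma's inequality, this happens for at least a quarter of the bursts, except with probability $\exp(-\sqrt T/M)$. Take a union bound over a net of the sphere with $\exp(M\log^3k)$ points. By (23), such a net can be made fine enough to extend the bound to every $v$. All these regressors occur before time $2T$, so $\lambda_{\min}(V_k)\ge\sqrt T/M$ w.o.p. Now apply (24). ∎

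### C. Proof of Lemma 3

Let $2^j\le k<2^{j+1}$ and $T=2^{j-1}$. Work on the event that the noise bound holds and that Lemma 2 holds throughout $[T,k]$. Inputs chosen before time $T$ have norm at most $\exp((j-2)^3)+\log^2k$. Hence
$$\omega_{T+H-1}\le k^M\exp((j-2)^3).$$

Let $t\in[T,k]$. The input $\pi_t(\hat\theta_t)$ is defined, because stabilizability is an open condition. If this input is applied, then (F2) gives
$$\|\nu_{t+H}\|\le M\|\hat\theta_t-\theta\|\,\omega_{t+H-1}.\tag{25}$$
In that case $\omega_{t+H}\le\frac{1+\alpha}2\omega_{t+H-1}+\log^2k$. During a burst, $\omega_{t+H}\le M\omega_{t+H-1}+2\log^2k$.

Bursts have bounded length and start at least $\sqrt T$ steps apart. So there is a constant $\alpha_1<1$ such that, as long as no input has been rejected since time $T$,
$$\omega_{t+H}\le M\alpha_1^{t-T}\omega_{T+H-1}+M\log^2k.\tag{26}$$
By (F2), the next proposed input then has norm at most $k^M\exp((j-2)^3)<\exp((j-1)^3)$, so it is not rejected either. By induction, (26) holds up to $t=k$, where its right side is $\tilde{\mathcal O}(1)$. The bound on $\nu_{k+H}$ follows from (25), and the bound in expectation follows from (23). ∎

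### D. Proof of Lemma 4

*Information grows linearly.* Apply Lemma 3 throughout $[k^{1/4},k]$. At times $t>\sqrt k$, the effect of earlier inputs is negligible by (23) and exponential decay. Thus w.o.p. $\omega_t=\tilde{\mathcal O}(1)$ for $\sqrt k<t\le k+H$, and (F1) gives
$${\sum}'\big(\|\phi_t-\phi_t^*\|^2+\|\psi_t-\psi_t^*\|^2\big)=\tilde{\mathcal O}(\sqrt k).\tag{27}$$
Hanson–Wright for the starred signals, together with Cauchy–Schwarz, gives
$${\sum}'\phi_t\phi_t^{\mathsf T}=k\Phi_H+\tilde{\mathcal O}(k^{3/4}),\qquad {\sum}'\psi_t^{\mathsf T}\Sigma^{-1}\psi_t=k\mathcal I_H+\tilde{\mathcal O}(k^{3/4}).\tag{28}$$
By (24), $\lambda_{\min}(\hat V_k)\ge k/M$ w.o.p.

Applying this at the starts of the last two epochs shows that w.o.p. $[k/2,k]$ contains no burst. Lemma 3 and (F1) then give $D_k-D_k^*=\tilde{\mathcal O}(k^{-1/4})$. Lemma 2 gives $\Delta:=\tilde\theta_k-\theta=\tilde{\mathcal O}(k^{-1/2})$. With Hanson–Wright, it also gives $\hat\Sigma-\Sigma=\tilde{\mathcal O}(k^{-1/2})$.

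*The Gauss–Newton step.* By (F2), for $\sqrt k<t\le k$,
$$e_t(\tilde\theta_k)=e_t-\psi_t\Delta+\tilde{\mathcal O}(1/k),\qquad \psi_t(\tilde\theta_k)=\psi_t+\partial\psi_t[\Delta]+\tilde{\mathcal O}(1/k).$$
The entries of $\psi_t$, $\partial\psi_t$ and $\psi_t^*$ are predictable. Apply the scalar case of (22). Any sum $\sum'$ of an entry of $\psi_t$ or $\partial\psi_t$ times an entry of $e_t$ is $\tilde{\mathcal O}(\sqrt k)$. By (27), the same sum for $\psi_t-\psi_t^*$ is $\tilde{\mathcal O}(k^{1/4})$. The entries of $\Delta$ and $\hat\Sigma^{-1}$ factor out of these sums.

Put $S_k^*=\sum'\psi_t^{*\mathsf T}\Sigma^{-1}e_t$. By the above and (28), the last sum in (10) is
$$S_k^*-k\mathcal I_H\Delta+\tilde{\mathcal O}(k^{1/4}),$$
and the matrix inverted in (10) is $k\mathcal I_H+\tilde{\mathcal O}(k^{3/4})$. Hence $\delta_k=\tilde{\mathcal O}(k^{-1/2})$ is accepted, and
$$\hat\theta_k-\theta=k^{-1}\mathcal I_H^{-1}S_k^*+\tilde{\mathcal O}(k^{-3/4}).$$
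Expanding $\pi_k$ with (F2) gives
$$\nu_{k+H}=k^{-1}D_k^*\mathcal I_H^{-1}S_k^*+\tilde{\mathcal O}(k^{-3/4}).\tag{29}$$
This holds w.o.p., and therefore in $L^2$ by (23).

*The second moment.* Delete from $S_k^*$ the terms with $t>k-\sqrt k$. They are martingale differences with bounded fourth moments, so their sum has $L^4$ norm $\mathcal O(k^{1/4})$ by Burkholder's inequality. Delete from $D_k^*$ the innovations with $t\le k-\sqrt k$, whose contribution is $\mathcal O(\alpha^{\sqrt k})$ in $L^4$. These deletions change (29) by $\mathcal O(k^{-3/4})$ in $L^2$.

The two remaining factors are independent. The shortened score is centered, with covariance $k\mathcal I_H+\mathcal O(\sqrt k)$. Therefore
$$\mathbb E\|\nu_{k+H}\|_\Lambda^2=\frac1k\operatorname{tr}(\mathcal W_H\mathcal I_H^{-1})+\tilde{\mathcal O}(k^{-5/4}).\qquad∎$$

### E. Condition (11) for single-input plants

We use the conventions of Section IV-D. The input $u_k$ is the output of the fixed stable system $(A+BK,K)$ driven by $A^{H-1}Le$. By (16), the matrices $H^{1-\kappa}A^{H-1}L$ are bounded. Each of their limit points has the form $L'=\sum_\lambda s_\lambda E_\lambda L$ with $|s_\lambda|=1$. The summands are nonzero and lie in distinct eigenspaces, so $A^iL'$ does not tend to zero.

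If $K(A+BK)^iL'=0$ for all $i$, then $A^iL'=(A+BK)^iL'\to0$, a contradiction. So each limiting input is a nonzero scalar process with a rational spectral density. Any $\ell$ consecutive values of such a process have nonsingular covariance. By compactness, for large $H$,
$$\operatorname{Cov}(u_{k:k+\ell-1})\succeq H^{2\kappa-2}I/M.$$

Write $x_k=x'+x''$, where $x''=\sum_{i=1}^{H-\ell}A^{i-1}Le_{k-i}$. By (5), $x'=\mathcal O(H^{\kappa-1})$, and $x''$ is independent of $(x',u_{k:k+\ell-1})$. For $H\ge n+\ell$, controllability of $(A,L)$ gives $\operatorname{Cov}(x'')\succeq I/M$. Hence, for any vectors $v_1,v_2$,
$$\operatorname{Var}\big(v_1^{\mathsf T}x_k+v_2^{\mathsf T}u_{k:k+\ell-1}\big)\ge\frac{\|v_1\|^2}M+H^{2\kappa-2}\Big(\frac{\|v_2\|}M-M\|v_1\|\Big)_+^2.$$
The right side is at least a fixed positive multiple of $\|v_1\|^2+\|v_2\|^2$. Finally, $e_{k:k+\ell-1}$ is independent of $(x_k,u_{k:k+\ell-1})$, and the map in (3) does not depend on $H$. This proves (11). ∎
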